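# Subspace Laplace Approximations for Unknown Test Inputs: The Exact Number of Extra Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace inference restricts the Laplace approximation of a Bayesian neural network to $s$ directions in parameter space. Faller and Martin (2025) found the subspace whose predictive covariance is closest, in Frobenius norm, to that of the full Laplace approximation. Their solution requires the test set to be known. We remove this requirement and minimize the same error, squared and averaged over an arbitrary distribution of test sets with $b$ outputs each. We show that an explicit random subspace with $\min\{s,\lceil (b+1)/2\rceil\}$ extra dimensions is, in expectation, at least as accurate as the best subspace of dimension $s$. It is obtained from one convex program and needs neither a full-rank Jacobian nor a spectral gap. For every $b$, matching the optimum with fewer than $\lceil (b+1)/2\rceil$ extra dimensions is NP-hard. We also bound the error when only a sample of inputs and an approximate posterior covariance are available.

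## 1 INTRODUCTION

The Laplace approximation (LA) equips a trained neural network with a Gaussian posterior (MacKay, 1992). After linearizing the network, the uncertainty of its predictions is described by one matrix, the predictive covariance (Immer et al., 2021). The posterior covariance of a large network cannot be stored, so inference is often confined to a subspace of the parameters (Izmailov et al., 2019; Daxberger et al., 2021).

Faller and Martin (2025, Theorem 1) determine which subspace reproduces the predictive covariance best on a given set of inputs. They point out two obstacles to using their theorem. The subspace has to serve inputs that have not been seen yet, and the formula involves the exact posterior covariance. Their practical algorithm substitutes other inputs and an approximate covariance, and comes without a guarantee.

This article solves their optimization problem for a random test set. The problem then changes in nature. One subspace must approximate many covariance matrices, including their off-diagonal entries, and the Eckart–Young–Mirsky theorem no longer applies. Applying the closed formula to the pooled inputs can be worse than optimal by any factor. Our contributions are the following.

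1. For test sets with $b$ outputs, we construct a subspace of dimension $s+\min\{s,\lceil(b+1)/2\rceil\}$ that matches the best subspace of dimension $s$ with no approximation factor (Theorem 1). For single inputs of a ten-class classifier, six extra dimensions suffice for every network, input distribution and $s$.
2. We prove that $\lceil(b+1)/2\rceil$ is the exact threshold between NP-hardness and polynomial time, for every $b$ (Theorem 2).
3. We give a guarantee for the construction from a finite sample and an approximate posterior covariance (Corollary 1).

Section 2 reviews earlier results and Section 3 fixes the notation. Section 4 states the theorems, and Section 5 complements them with examples. All proofs are in the Appendix.

## 2 RECENT WORK

**Subspace Laplace Approximations.** The closest result is the theorem of Faller and Martin (2025), recalled in Section 3. Optimal low rank posteriors for one fixed linear Gaussian problem were obtained by Spantini et al. (2017) and Carere and Lie (2024). Raha et al. (2026) average the predictive variance over future inputs and prove optimality among subsets of parameters under structural assumptions. Edeling and Coveney (2026) use curvature-based subspaces, and Fifen et al. (2026) add variance on the complement of the subspace.

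**One Subspace for Many Objectives.** For $b=1$ our problem is $\ell_4$ subspace approximation. Without extra dimensions, Deshpande et al. (2011) approximate its cost within a factor 12, and Guruswami et al. (2016) show that any factor below 3 is NP-hard. Our subject is the matrix-valued case, where the outputs within a test set are coupled.

For $N$ possible test sets, the rank bound of Tantipongpipat et al. (2019, Theorem 1.8) can be applied to all entries of the $N$ covariance matrices. This matches the optimum with about $\sqrt{Nb(b+1)}$ extra dimensions. Theorem 1 removes the dependence on $N$ and has the optimal constant. Song et al. (2024) give bicriteria algorithms for a related worst-group objective, with losses in both rank and error.

**Borrowed Ideas.** We relax over the same convex set as Varadarajan et al. (2007) and Deshpande et al. (2011). Our rounding can be read as a subspace analogue of the elimination sampling of Tillé (1996). The hardness proof uses Smooth Label Cover in the manner of Guruswami et al. (2016) and Briët et al. (2017).

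## 3 TERMINOLOGY AND BACKGROUND

**Laplace Approximation.** The network has $p$ parameters and $C$ outputs. Its LA is $\mathcal N(\hat\theta,\Psi)$, where $\Psi^{-1}$ is the generalized Gauss–Newton matrix plus the prior precision. We use only that $\Psi$ is positive definite. For a set $X$ of $n$ inputs, $J_X\in\mathbb R^{nC\times p}$ is the Jacobian at $\hat\theta$, and the predictive covariance is $\Sigma_X=J_X\Psi J_X^\top$.

**Subspace Models.** Let $P\in\mathbb R^{p\times s}$ have rank $s$. The LA of the model $\theta=\hat\theta+P\mu$ has parameter covariance and predictive covariance
$$\Psi_P=P(P^\top\Psi^{-1}P)^{-1}P^\top,\qquad \Sigma_{P,X}=J_X\Psi_PJ_X^\top .$$
If $\Psi=VV^\top$ with $V$ square and $P=VG$, then
$$\Psi-\Psi_P=V\Pi V^\top, \tag{1}$$
where $\Pi$ is the orthogonal projector onto $(\operatorname{range}G)^\perp$. Enlarging the subspace therefore decreases $\Sigma_X-\Sigma_{P,X}\succeq0$, both in the Loewner order and in Frobenius norm.

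**A Known Test Set.** For fixed $X$ and full-rank $J_X$, Faller and Martin (2025) prove that $P^*=\Psi J_X^\top U_s$ minimizes $\|\Sigma_X-\Sigma_{P,X}\|_F$. Here $U_s$ holds the $s$ leading eigenvectors of $\Sigma_X$. The optimal subspace is unique if the $s$-th eigenvalue exceeds the next one.

## 4 SUBSPACE MODELS FOR UNKNOWN TEST INPUTS

From now on $X$ is random. We assume only that $\operatorname{rank}J_X\le b$ almost surely and $\mathbb E\|\Sigma_X\|_F^2<\infty$. One can always take $b=nC$. Define
$$L(\Gamma)=\mathbb E_X\|\Sigma_X-J_X\Gamma J_X^\top\|_F^2,\qquad \mathrm{OPT}_s=\min_{\operatorname{rank}P=s}L(\Psi_P).$$
A deterministic $X$ gives the problem of Faller and Martin.

Every $\Psi_P$ of rank $s$ lies in the compact convex set
$$\mathcal C_s=\{\Gamma:\ 0\preceq\Gamma\preceq\Psi,\ \operatorname{Tr}(\Psi^{-1}\Gamma)=s\}.$$
So does the covariance of any mixture of $s$-dimensional subspace LAs. The value $\mathrm{REL}_s=\min_{\mathcal C_s}L$ is that of a convex program, and $\mathrm{REL}_s\le\mathrm{OPT}_s$.

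### 4.1 A Subspace That Matches the Optimum

**Theorem 1 (Matching the optimum).** *Let $s,b\ge1$ and $k=\min\{s,\lceil(b+1)/2\rceil\}$, with $s+k\le p$. For every $\Gamma\in\mathcal C_s$ there is a random $P\in\mathbb R^{p\times(s+k)}$ of full rank, whose law depends only on $\Psi$, $\Gamma$ and $b$, such that*
$$\mathbb E_P\|\Sigma_X-\Sigma_{P,X}\|_F^2\le\|\Sigma_X-J_X\Gamma J_X^\top\|_F^2 \tag{2}$$
*for every $X$ with $\operatorname{rank}J_X\le b$. In particular, if $\Gamma$ minimizes $L$ over $\mathcal C_s$, then*
$$\mathrm{OPT}_{s+k}\le\mathbb E_P L(\Psi_P)\le\mathrm{REL}_s\le\mathrm{OPT}_s. \tag{3}$$
*Drawing $P$ takes one generalized eigendecomposition and polynomially many arithmetic operations, square roots and scalar random variables.*

The proof is in Appendix A. Algorithm 1 describes the main case $k=\lceil(b+1)/2\rceil$. Each row of its matrix $G$ consists of zeros, then at most one entry with a fractional number of degrees of freedom, then standard Gaussians.

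> **Algorithm 1: Staircase Subspace**
>
> 1. Minimize $L$ over $\mathcal C_s$ to obtain $\Gamma$.
> 2. Write $\Psi=VV^\top$ and $\Psi-\Gamma=V\operatorname{diag}(y)V^\top$ with $y_1\le\dots\le y_p$.
> 3. Compute weights $w\in[0,1]^{p\times(s+k)}$ from $y$ as in Lemma 2.
> 4. Draw independent entries $G_{it}=\pm\sqrt{\chi^2_{w_{it}}}$ with fair signs, where $\chi^2_0=0$.
> 5. Return $P=VG$.

By Markov's inequality, one draw has error at most $(1+\varepsilon)\mathrm{OPT}_s$ with probability at least $\varepsilon/(1+\varepsilon)$.

The proof treats $J_X$ as an arbitrary matrix. It thus also covers weighted errors $\|B_X(\Sigma_X-\Sigma_{P,X})B_X^\top\|_F$, such as the relative error with $B_X=(\Sigma_X+\sigma^2I)^{-1/2}$. If predictions are made one input at a time, only the diagonal blocks of $\Sigma_X$ matter and $b=C$.

### 4.2 Fewer Dimensions Do Not Suffice

An instance consists of a rational $\Psi\succ0$, a list of equally likely Jacobians in $\mathbb Q^{b\times p}$, a dimension $s\le p-k$ and a rational $\tau>0$. The *gap problem* is to distinguish
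$$\mathrm{OPT}_s\le\tau\qquad\text{from}\qquad\mathrm{OPT}_{s+k}\ge(1+\varepsilon)\tau .$$

**Theorem 2 (Exact threshold).** *Fix integers $b\ge1$ and $k\ge0$.*

1. *If $k\ge(b+1)/2$, the gap problem is solvable in polynomial time for every $\varepsilon>0$.*
2. *If $k<(b+1)/2$, it is NP-hard for some $\varepsilon=\varepsilon(b,k)>0$.*

The proof is in Appendix B. Since $L$ can be evaluated efficiently, in the second case it is also NP-hard to find $s+k$ directions with error at most $(1+\varepsilon/2)\mathrm{OPT}_s$. In particular, no efficiently computable formula extends $P^*$ to random test sets unless $\mathrm P=\mathrm{NP}$.

### 4.3 A Feasible Version

Suppose we have $N$ independent copies of $X$, drawn independently of the training data. No labels are needed. Suppose also that we know only a surrogate $\tilde\Psi$, for example a Kronecker-factored one, which after rescaling satisfies $\Psi\preceq\tilde\Psi\preceq\kappa\Psi$. As in Faller and Martin (2025), the surrogate selects $P$, and predictions use the exact small matrix $P^\top\Psi^{-1}P$.

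**Corollary 1.** *Construct $P$ by Theorem 1 from $\tilde\Psi$ and a minimizer of the corresponding empirical convex program. Then*
$$\big(\mathbb E\,L(\Psi_P)\big)^{1/4}\le\sqrt\kappa\,\Big(\mathrm{OPT}_s+3s\sqrt{\mathbb E\|\Sigma_X\|_F^4/N}\Big)^{1/4}+(\sqrt\kappa-1)\big(\mathbb E\|\Sigma_X\|_F^2\big)^{1/4}.$$

The proof is in Appendix C. The bound involves neither $p$ nor a spectral gap. For $\kappa=1$ and $N\to\infty$ it recovers $\mathbb E L(\Psi_P)\le\mathrm{OPT}_s$.

**Limitations.** For one known test set, the formula of Faller and Martin is exact with $k=0$ and remains preferable. Theorem 2 concerns fixed $b$ and unrestricted $s$, so it does not determine the computational threshold when $b$ is much larger than $s$. We do not claim that Corollary 1 is sharp, and we have not tested the convex program on large networks.

## 5 EXAMPLES

In all three examples $\Psi=I$.

**Pooling Can Lose Any Factor.** Take $b=s=1$ and any $r\ge1$. Let $J_X=e_0^\top$ with probability $\eta$. Otherwise let $J_X=ae_j^\top$, with $j$ uniform in $\{1,\dots,r\}$ and $a^2=2r\eta/(1-\eta)$.

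The matrix $\mathbb EJ_X^\top J_X$ has eigenvalue $\eta$ on $e_0$ and $2\eta$ on each other $e_j$. The closed formula, applied to the pooled inputs with $r$ dimensions, therefore selects $e_1,\dots,e_r$ and has error $\eta$. The single direction $e_0$ has error $4r^2\eta^2/(1-\eta)$. The ratio diverges as $\eta\to0$.

**The Term $\lceil(b+1)/2\rceil$ in (3) Is Needed.** Let $J_X\in\mathbb R^{b\times p}$ have independent standard Gaussian entries, and let $s=p-m-k$. Every subspace of dimension $s+k$ has error $bm(m+b+1)$. The matrix $\Gamma=(s/p)I$ has error $b(m+k)^2(1+(b+1)/p)$. If $2k<b+1$, $m>k^2$ and $p$ is large, then $\mathrm{REL}_s<\mathrm{OPT}_{s+k}$.

**The Term $s$ in (3) Is Needed.** Let $J_X=I_b$ with $b>s^2$. Then $\mathrm{OPT}_{s+k}=b-s-k$, whereas $\mathrm{REL}_s\le(b-s)^2/b<b-2s+1$. So (3) fails for $k<s$.

## 6 CONCLUSION

A subspace LA can be optimized for the Frobenius criterion without knowing the test set. For test sets with $b$ outputs, $\lceil(b+1)/2\rceil$ extra dimensions suffice to match the optimum efficiently, and no smaller number does unless NP-hard problems are tractable. Doubling the dimension suffices for test sets of any size. We leave open the corresponding threshold for the joint Kullback–Leibler divergence.

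## References

- Briët, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13.
- Carere, G. and Lie, H. C. (2024). Optimal low-rank posterior covariance approximation in linear Gaussian inverse problems on Hilbert spaces. arXiv:2411.01112.
- Daxberger, E., Nalisnick, E., Allingham, J. U., Antorán, J., and Hernández-Lobato, J. M. (2021). Bayesian deep learning via subnetwork inference. *ICML*.
- Deshpande, A., Tulsiani, M., and Vishnoi, N. K. (2011). Algorithms and hardness for subspace approximation. *SODA*.
- Edeling, W. N. and Coveney, P. V. (2026). Scalable AI uncertainty quantification via generalized Laplace active subspaces. arXiv:2610.11738.
- Faller, J. and Martin, J. (2025). Low rank based subspace inference for the Laplace approximation of Bayesian neural networks. arXiv:2502.02345.
- Fifen, H., Karambal, I., and Hennig, P. (2026). Stochastic Lanczos quadrature for computational uncertainty in linear algebra. arXiv:2609.10080.
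- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12.
- Immer, A., Korzepa, M., and Bauer, M. (2021). Improving predictions of Bayesian neural nets via local linearization. *AISTATS*.
- Izmailov, P., Maddox, W. J., Kirichenko, P., Garipov, T., Vetrov, D., and Wilson, A. G. (2019). Subspace inference for Bayesian deep learning. *UAI*.
- MacKay, D. J. C. (1992). A practical Bayesian framework for backpropagation networks. *Neural Computation*, 4.
- Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20.
- Raha, S., Khare, K., and Patra, R. K. (2026). Optimality of sub-network Laplace approximations: new results and methods. arXiv:2605.09075.
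- Song, Z., Vakilian, A., Woodruff, D. P., and Zhou, S. (2024). On socially fair low-rank approximation and column subset selection. arXiv:2412.06063.
- Spantini, A., Cui, T., Willcox, K., Tenorio, L., and Marzouk, Y. (2017). Goal-oriented optimal approximations of Bayesian linear inverse problems. *SIAM Journal on Scientific Computing*, 39.
- Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. (2019). Multi-criteria dimensionality reduction with applications to fairness. arXiv:1902.11281.
- Tillé, Y. (1996). An elimination procedure for unequal probability sampling without replacement. *Biometrika*, 83.
- Varadarajan, K., Venkatesh, S., Ye, Y., and Zhang, J. (2007). Approximating the radii of point sets. *SIAM Journal on Computing*, 36.

## A EXISTENCE OF A MATCHING SUBSPACE

We prove Theorem 1 in three parts. We first bound the second moments of a random staircase subspace, then choose its weights, and finally combine the two.

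### A.1 Second Moments

Let $r\le p$. Call $w\in[0,1]^{p\times r}$ a *staircase* if

- $w_{it}=1$ for $i\le t$, and
- $w_{it}>0$ implies $w_{i,t+1}=1$, for $t<r$.

Put $d_t=1+\sum_{i>t}w_{it}$. For a fixed integer $k\ge1$ define
$$\alpha_i=\prod_t\Big(1-\frac{w_{it}}{d_t}\Big),\qquad\beta_i=\prod_t\Big(1-\frac{w_{it}}{d_t+1}\Big),\qquad z_i=k\beta_i-(k-1)\alpha_i .$$
Note that $z_i\ge\beta_i\ge\alpha_i\ge0$.

**Lemma 1.** *Let $G$ be drawn from a staircase as in Algorithm 1. Then $G$ has rank $r$ almost surely. If $\Pi$ is the projector onto $(\operatorname{range}G)^\perp$ and $M\succeq0$ has rank at most $2k-1$, then*
$$\mathbb E\operatorname{Tr}(\Pi M\Pi M)\le\sum_{i,j}z_iz_jM_{ij}^2 .$$

*Proof.* For $i\ne j$ set
$$a_i=(\mathbb E\,\Pi_{ii}^2)^{1/2},\qquad S_{ij}=\mathbb E(\Pi_{ii}\Pi_{jj}+2\Pi_{ij}^2),\qquad T_{ij}=\mathbb E\,\Pi_{ij}^2 .$$
We show by induction on the number of columns that there are entrywise nonnegative vectors $\xi_i$ with
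$$S_{ij}\le a_ia_j,\qquad T_{ij}\le\langle\xi_i,\xi_j\rangle,\qquad a_i\le\beta_i,\qquad a_i^2+(2k-2)\|\xi_i\|^2\le z_i^2 . \tag{4}$$
With no columns we have $\Pi=I$, and (4) holds with $\xi_i=0$.

**Adding a column.** Let $\Pi$ belong to the first $t-1$ columns, and condition on these columns. Write $w_i=w_{it}$ and $d=d_t$. Primes denote quantities after column $t$ is added.

The earlier columns are supported on $O=\{i:w_{i,t-1}>0\}$, which is empty for $t=1$. So $\Pi$ is the direct sum of a projector of rank $|O|-t+1$ on $\mathbb R^O$ and the identity on the other coordinates. On $O$ we have $w_i=1$, so the new column is standard Gaussian there.

Let $h=\Pi G_{\cdot t}$. In a suitable orthonormal basis of $\operatorname{range}\Pi$, the coordinates of $h$ are independent and symmetric. Their squares are $\chi^2$ variables with $\sum_iw_i-(t-1)=d$ degrees of freedom in total. Hence $\|h\|^2\sim\chi^2_d$ is almost surely positive, which gives the rank claim. By the independence of a sum of gamma variables from their proportions, $\|h\|$ is independent of $u=h/\|h\|$.

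We obtain the moments of $u$ by dividing those of $h$ by $\mathbb E\|h\|^2=d$ or $\mathbb E\|h\|^4=d(d+2)$. For $i\neq j$,
$$\mathbb Eu_i^2=\frac{w_i\Pi_{ii}}d,\qquad\mathbb Eu_iu_j=\frac{\Pi_{ij}}d,$$
$$\mathbb Eu_i^4=\frac{w_i(w_i+2)\Pi_{ii}^2}{d(d+2)},\qquad\mathbb Eu_i^2u_j^2=\frac{w_iw_j(\Pi_{ii}\Pi_{jj}+2\Pi_{ij}^2)}{d(d+2)} .$$
Here and below we use that $\Pi_{ij}\neq0$ forces $w_i=w_j=1$. Define
$$q_c(w)=1-\frac{2w}d+\frac{w((2c-1)w+2)}{d(d+2)},$$
$$f(w,\bar w)=\Big(1-\frac wd\Big)\Big(1-\frac{\bar w}d\Big)+\frac{2(d-1)}{d+2}\,\frac{w\bar w}{d^2}.$$
Expanding $\Pi'=\Pi-uu^\top$ and taking full expectations yields
$$a_i'^2=q_1(w_i)a_i^2,\qquad S_{ij}'=f(w_i,w_j)S_{ij},\qquad T_{ij}'=\Big(1-\frac{w_i+w_j}d\Big)T_{ij}+\frac{w_iw_jS_{ij}}{d(d+2)} . \tag{5}$$

**A scalar inequality.** For $c,d\ge1$ and $w\in[0,1]$,
$$q_c(w)\le\Big(1-\frac wd+\frac{cw}{d(d+1)}\Big)^2 . \tag{6}$$
To see this, subtract $1-2w/d$ from both sides and divide by $w$. Both sides become affine in $w$, so it is enough to check the endpoints. At $w=0$ the claim is $2/(d+2)\le2c/(d+1)$. At $w=1$, multiplication by $d^2(d+1)^2$ reduces it to
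$$(2c+1)\frac d{d+2}\le2d+(c-1)^2 .$$
This follows from $2c+1\le(c-1)^2+4$.

**The induction step.** Since $d\ge1$, Cauchy–Schwarz gives $f(w,\bar w)^2\le f(w,w)f(\bar w,\bar w)$. Also $f(w,w)\le q_1(w)$, because $3w^2\le w(w+2)$. Thus $S'_{ij}\le a_i'a_j'$.

Let $\rho_i=\max\{0,1-2w_i/d\}$ and append one coordinate to $\xi_i$:
$$\xi_i'=\Big(\sqrt{\rho_i}\,\xi_i,\ \frac{w_ia_i}{\sqrt{d(d+2)}}\Big).$$
If $T_{ij}>0$, then $w_i=w_j=1$. So the first term of $T'_{ij}$ in (5) is at most $\sqrt{\rho_i\rho_j}\,T_{ij}$, and $T_{ij}'\le\langle\xi_i',\xi_j'\rangle$ follows.

For $c=1$ the right side of (6) is $(1-w/(d+1))^2$. This gives $a_i'\le\beta_i'$.

For the last inequality of (4), drop the index $i$. Put $\nu=1-w/d$ and $\delta=kw/(d(d+1))$. Then $\rho\le\nu^2$ and $z'=\nu z+\delta\beta$. Using (6) and $a\le\beta\le z$,
$$\begin{aligned}a'^2+(2k-2)\|\xi'\|^2&=\rho(2k-2)\|\xi\|^2+q_k(w)a^2\\&\le\nu^2(z^2-a^2)+(\nu+\delta)^2a^2\\&=\nu^2z^2+(2\nu\delta+\delta^2)a^2\le(\nu z+\delta\beta)^2 .\end{aligned}$$
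This proves (4).

**From entries to the trace.** Changing the sign of a row of $G$ preserves its law. So $\mathbb E\,\Pi_{ij}\Pi_{lm}=0$ unless the four indices are equal in pairs. Therefore
$$\mathbb E\operatorname{Tr}(\Pi M\Pi M)=\sum_ia_i^2M_{ii}^2+\sum_{i\ne j}S_{ij}M_{ij}^2+\sum_{i\ne j}T_{ij}(M_{ii}M_{jj}-M_{ij}^2).$$
The minors $M_{ii}M_{jj}-M_{ij}^2$ are nonnegative, so we may replace $T_{ij}$ by $\langle\xi_i,\xi_j\rangle$.

For $x\in[0,\infty)^p$, the matrix $K=\operatorname{diag}(x)^{1/2}M\operatorname{diag}(x)^{1/2}$ has rank at most $2k-1$. Hence
$$\sum_{i,j}x_ix_j(M_{ii}M_{jj}-M_{ij}^2)=(\operatorname{Tr}K)^2-\operatorname{Tr}K^2\le(2k-2)\sum_{i,j}x_ix_jM_{ij}^2 .$$
Applying this to each coordinate of the vectors $\xi_i$ gives
$$\mathbb E\operatorname{Tr}(\Pi M\Pi M)\le\sum_{i,j}\big(a_ia_j+(2k-2)\langle\xi_i,\xi_j\rangle\big)M_{ij}^2 .$$
By Cauchy–Schwarz and (4), the bracket is at most $z_iz_j$. ∎

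### A.2 Choice of the Weights

**Lemma 2.** *Let $0\le y_1\le\dots\le y_p\le1$ with $\sum_i(1-y_i)=s$, and let $r=s+k\le p$. There are a staircase $w\in[0,1]^{p\times r}$ and an index $t_0\in\{1,\dots,r+1\}$ such that*

1. *$w_{it}=0$ whenever $t<t_0$ and $i>t$;*
2. *$z_i\le y_i$ for all $i\ge t_0$.*

*Proof.* If $y_r=1$, take $w_{it}=\mathbf 1_{i\le t}$ and $t_0=r+1$. Assume now that $y_r<1$.

We fill the columns in the order $t=r,r-1,\dots$. We maintain numbers $\alpha,\beta$, the level $\ell=k\beta-(k-1)\alpha$, and an initial segment $\mathcal A$ of the indices on which $y_i<\ell$. At the start, $\alpha=\beta=1$ and $\mathcal A=\{i:y_i<1\}$.

At step $t$ define
$$g(d)=\frac{k\beta}{d+1}-\frac{(k-1)\alpha}d,\qquad\varphi_i(d)=\frac{\ell-y_i}{\max\{g(d),\,\ell-y_i\}}\quad(i\in\mathcal A),$$
and $\varphi_i=0$ outside $\mathcal A$. The functions $\varphi_i$ are continuous with values in $[0,1]$. By the intermediate value theorem, some $d\in[1,p]$ satisfies
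$$d=1+\sum_{i>t}\varphi_i(d). \tag{7}$$
Set $w_{it}=1$ for $i\le t$ and $w_{it}=\varphi_i(d)$ for $i>t$, so that $d_t=d$. With $g=g(d)$, update
$$\alpha'=\alpha\Big(1-\frac1d\Big),\qquad\beta'=\beta\Big(1-\frac1{d+1}\Big),\qquad\mathcal A'=\{i\in\mathcal A:\ell-y_i>g\}.$$
The new level is $\ell'=\ell-g$, where $g$ may be negative. If $t\notin\mathcal A'$, we stop, put $t_0=t$, and fill every earlier column $t'$ with $\mathbf 1_{i\le t'}$.

**The procedure stops.** We claim that, as long as it runs, step $t$ begins with
$$\sum_{i\in\mathcal A}(\ell-y_i)=t\ell-k\beta . \tag{8}$$
For $t=r$ both sides equal $s$. Suppose step $t$ does not stop. Then $\varphi_i=1$ for all $i\le t$, so $\sum_i\varphi_i=d+t-1$. An index that stays in $\mathcal A$ has $\varphi_i=1$, and one that leaves has $\varphi_ig=\ell-y_i$. So the left side of (8) decreases by $(d+t-1)g$.

The right side decreases by $\ell+(t-1)g-k\beta/(d+1)$. This is the same amount, because $\ell-dg=k\beta/(d+1)$. If step $1$ did not stop, (8) at $t=0$ would equate a nonnegative sum with $-k\beta<0$.

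**The weights have the stated properties.** If $w_{it}>0$ with $i>t$ and $t<r$, then $i$ stayed in $\mathcal A$ at step $t+1$, so $w_{i,t+1}=1$. Thus $w$ is a staircase. Property 1 holds by construction.

Let $i\ge t_0$. If $y_i=1$, then $i>r$, row $i$ vanishes and $z_i=1$. Otherwise $i$ leaves $\mathcal A$ at some step $t$ with $t_0\le t\le i$. Its row is zero before column $t$ and one after it. With the values of that step, $g\ge\ell-y_i>0$ and $w_{it}\ge\varphi_i$. Therefore
$$z_i=\ell-w_{it}\,g\le\ell-\varphi_i\,g=y_i .\qquad∎$$

The indices with $\varphi_i=1$ form an initial segment. Once this segment is fixed, (7) is at most quadratic in $d$ after clearing denominators. Trying all segments computes the weights in polynomially many operations.

### A.3 Proof of Theorem 1

Choose $V$ and $Y=\operatorname{diag}(y)$ as in Algorithm 1. Since $\Gamma\in\mathcal C_s$, we have $y_i\in[0,1]$ and $\sum_i(1-y_i)=s$. Put $M=V^\top J_X^\top J_XV$, which has rank at most $b$. By (1), the claim (2) for $P=VG$ reads
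$$\mathbb E\operatorname{Tr}(\Pi M\Pi M)\le\operatorname{Tr}(YMYM)=\sum_{i,j}y_iy_jM_{ij}^2 . \tag{9}$$

Suppose first that $k=\lceil(b+1)/2\rceil$, so that $b\le2k-1$. Use the staircase of Lemma 2. The first $t_0-1$ columns of $G$ span $e_1,\dots,e_{t_0-1}$ almost surely, so $\Pi$ annihilates these vectors. Setting the corresponding rows and columns of $M$ to zero therefore leaves the left side of (9) unchanged. It also keeps $M$ positive semi-definite and does not increase its rank. Lemma 1 now bounds the left side by $\sum_{i,j\ge t_0}z_iz_jM_{ij}^2$, and (9) follows from $0\le z_i\le y_i$.

Suppose next that $k=s$. We use systematic sampling (Madow, 1949). Since $\sum_i(1-y_i^2)\le2s$, we can place disjoint half-open intervals of lengths $1-y_i^2$ in $[0,2s)$. Draw $U$ uniformly from $[0,1)$ and select $i$ if its interval meets $U+\mathbb Z$. Add arbitrary indices until $2s$ are selected, and let $G$ consist of the selected coordinate vectors.

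Then $\Pi$ is diagonal and $\mathbb E\,\Pi_{ii}^2\le y_i^2$. Cauchy–Schwarz gives $\mathbb E\,\Pi_{ii}\Pi_{jj}\le y_iy_j$, which implies (9).

In both cases, averaging (2) over $X$ gives (3). ∎

## B THE COMPUTATIONAL THRESHOLD

Part 1 of Theorem 2 follows from (3). The two cases of the gap problem imply $\mathrm{REL}_s\le\tau$ and $\mathrm{REL}_s\ge(1+\varepsilon)\tau$, respectively. The set $\mathcal C_s$ is bounded and has the relative interior point $(s/p)\Psi$. So the ellipsoid method computes $\mathrm{REL}_s$ within $\varepsilon\tau/3$ in polynomial time (Grötschel et al., 1988). It remains to prove part 2.

### B.1 Sparse and Spread Vectors

A Smooth Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{e,v}:[R]\to[R']$, one for each edge $e$ and endpoint $v$. A labelling $(l_v)$ satisfies $e=uv$ if $\pi_{e,u}(l_u)=\pi_{e,v}(l_v)$.

**Theorem** (Guruswami et al., 2016; see also Briët et al., 2017). *For every $\zeta>0$ there is $D$ such that for every $\gamma>0$ there are $R,R'$ with the following property. It is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies less than a fraction $\zeta$. This holds even if*

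- *for all $v$ and $l\ne l'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(l)=\pi_{e,v}(l')$;*
- *every fibre of every $\pi_{e,v}$ has at most $D$ elements;*
- *every set of $\delta|\mathcal V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.*

Give $(\mathbb R^R)^{\mathcal V}$ the norm $\|x\|^2=\mathbb E_v\|x_v\|_2^2$, with $v$ uniform. The next lemma is implicit in the two cited papers, whose decoding argument we repeat.

**Lemma 3.** *For every $\eta\in(0,1)$ there is $R$ such that, given a rational subspace $H\subset(\mathbb R^R)^{\mathcal V}$, it is NP-hard to distinguish the following cases.*

- *Sparse: some $x\in H$ has a standard basis vector as every block $x_v$.*
- *Spread: every $x\in H$ with $\|x\|\le1$ satisfies $\Pr_v(\|x_v\|_\infty>\eta)\le\eta$.*

*Proof.* Take $\zeta=\eta^8/1024$, then $K=32D^2/\eta^3$ and $\gamma=\eta^2/(16K^2)$. Let $H$ be defined by the equations
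$$\sum_{l\in\pi_{e,u}^{-1}(j)}x_{u,l}=\sum_{l\in\pi_{e,v}^{-1}(j)}x_{v,l}\qquad(e=uv,\ j\in[R']).$$
A labelling that satisfies all edges gives the sparse case.

Conversely, suppose that $x$ violates the spread case. By Markov's inequality, the set $\mathcal V'$ of vertices with $\|x_v\|_\infty>\eta$ and $\|x_v\|_2^2\le2/\eta$ has density at least $\eta/2$. It spans a fraction at least $\eta^2/8$ of the edges.

Call a label $l$ *large* at $v$ if $|x_{v,l}|\ge\eta/(4D)$. Each $v\in\mathcal V'$ has at most $K$ large labels. By regularity, at most a fraction $K^2\gamma=\eta^2/16$ of the edges identify two large labels at an endpoint in $\mathcal V'$. So a fraction at least $\eta^2/16$ of the edges lie inside $\mathcal V'$ and have no such collision.

For such an edge $uv$, choose $l$ with $|x_{u,l}|>\eta$. The sum over its fibre exceeds $3\eta/4$ in absolute value. The matching fibre at $v$ has the same sum and contains at most one large label. It therefore contains some $l'$ with $|x_{v,l'}|>\eta/2$.

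Now label each $v\in\mathcal V'$ independently and uniformly among its at most $8/\eta^3$ labels with $|x_{v,l}|>\eta/2$. The expected fraction of satisfied edges is at least $(\eta^2/16)(\eta^3/8)^2=\zeta$. Hence instances of value below $\zeta$ give the spread case. ∎

### B.2 Proof of Theorem 2, Part 2

Let $2k<b+1$. Put $m=\max\{b,k^2+1\}$ and $r=m+k$. Then
$$m(m+b+1)-r^2=m(b+1-2k)-k^2\ge1 . \tag{10}$$
Take $H$ from Lemma 3, with $\eta$ to be fixed in terms of $b$ and $k$. We may assume $\dim H\ge2$, since otherwise the two cases are easy to tell apart.

The parameter space is the Euclidean space $H\otimes\mathbb R^r$. Its elements are arrays $x=(x_{v,l})$ with $x_{v,l}\in\mathbb R^r$. Let $p$ be its dimension, and set $s=p-r$ and $\tau=b$.

Draw $v$ uniformly. Independently draw $O_1,\dots,O_R$, each uniform among the $b\times r$ matrices whose rows are distinct standard basis vectors with arbitrary signs. Then $O_lO_l^\top=I_b$. Moreover, $O_l$ is symmetrically distributed and has uncorrelated entries of variance $1/r$. Define
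$$Ax=\sum_lO_lx_{v,l}\in\mathbb R^b .$$
Let $J_X$ be the matrix of $A$ in a rational basis, and let $\Psi^{-1}$ be the Gram matrix of that basis. As $b,r,R$ are constants, the instance has polynomial size. By (1), the errors of the subspaces of codimension $j$ are exactly the numbers $\mathbb E\|AW(AW)^\top\|_F^2$, where $W$ ranges over orthonormal $j$-frames.

**The sparse case.** Use the frame $x\otimes e_1,\dots,x\otimes e_r$. Then $AW$ is one of the matrices $O_l$. Hence $\mathrm{OPT}_s\le\|I_b\|_F^2=b$.

**The spread case.** Let $W$ be any orthonormal $m$-frame, with blocks $W_{v,l}\in\mathbb R^{r\times m}$. Put
$$\omega_{v,l}=\|W_{v,l}\|_F^2,\qquad\omega_v=\sum_l\omega_{v,l},$$
so that $\mathbb E_v\omega_v=m$. Write $F(Z)=\|ZZ^\top\|_F^2$, and let $\lambda_v$ be $r^2/b$ times the conditional expectation of $F(AW)$ given $v$.

If the $b$ rows of $Z$ are independent with law $\mathcal N(0,\Lambda/r)$ on $\mathbb R^m$, then
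$$\frac{r^2}b\,\mathbb EF(Z)=(\operatorname{Tr}\Lambda)^2+(b+1)\operatorname{Tr}\Lambda^2 .$$
This lies between $\big(1+\frac{b+1}m\big)(\operatorname{Tr}\Lambda)^2$ and $(b+2)(\operatorname{Tr}\Lambda)^2$.

The matrix $AW=\sum_lO_lW_{v,l}$ is a sum of independent, symmetrically distributed terms, and $F$ is a quartic form. Replacing the $O_l$ by Gaussian matrices with the same covariance therefore changes only the terms $\mathbb EF(O_lW_{v,l})$ in the expansion of $\mathbb EF(AW)$. These terms are nonnegative. It follows that
$$\lambda_v\ge\Big(1+\frac{b+1}m\Big)\omega_v^2-(b+2)\sum_l\omega_{v,l}^2 . \tag{11}$$
Separately, $F(Z)\ge\|Z\|_F^4/b$ and Jensen's inequality give $\lambda_v\ge\omega_v^2$.

Each of the $rm$ entries of $W_{v,l}$, viewed as a function of $(v,l)$, is an element of $H$ of norm at most one. So $\max_l\omega_{v,l}\le rm\eta^2$ outside an exceptional set of vertices of density at most $rm\eta$.

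Suppose that $\mathbb E_v\lambda_v\le2r^2$, as otherwise the error already exceeds $2b$. Then $\mathbb E_v\omega_v^2\le2r^2$. By Cauchy–Schwarz, the exceptional vertices contribute at most $\sqrt{2r^3m\eta}$ to $\mathbb E_v\omega_v$. Summing (11) over the other vertices gives, for small $\eta$,
$$\mathbb E_v\lambda_v\ge\Big(1+\frac{b+1}m\Big)\big(m-\sqrt{2r^3m\eta}\big)^2-(b+2)rm^2\eta^2 .$$
The right side tends to $m(m+b+1)$ as $\eta\to0$. By (10), we can fix $\eta$ so that it is at least $r^2+\frac12$. Hence $\mathrm{OPT}_{s+k}\ge b\big(1+\frac1{2r^2}\big)$, and part 2 holds with $\varepsilon=1/(2r^2)$. ∎

## C FINITE SAMPLES AND APPROXIMATE COVARIANCES

We prove Corollary 1. A tilde marks quantities formed with $\tilde\Psi$. After a linear change of parameters we may assume $\tilde\Psi=I$, so that $I/\kappa\preceq\Psi\preceq I$.

**Sampling error.** Put $M=J_X^\top J_X$. The loss of $\Gamma\in\tilde{\mathcal C}_s$ on one test set is
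$$\operatorname{Tr}M^2-2\operatorname{Tr}(\Gamma M^2)+\operatorname{Tr}(\Gamma M\Gamma M).$$
The first term does not depend on $\Gamma$. The other two are linear in $M^2$ and in $M\otimes M$, with coefficient arrays of Frobenius norm at most $2\sqrt s$ and $s$, because $\|\Gamma\|_F^2\le s$.

Both $M^2$ and $M\otimes M$ have Frobenius norm at most $\|\tilde\Sigma_X\|_F^2$. Their empirical means thus have expected error at most $\epsilon_N=(\mathbb E\|\tilde\Sigma_X\|_F^4/N)^{1/2}$.

The empirical minimizer $\hat\Gamma$ has empirical loss no larger than that of a fixed population minimizer. Taking expectations gives $\mathbb E\tilde L(\hat\Gamma)\le\widetilde{\mathrm{OPT}}_s+3s\epsilon_N$. Since (2) holds for every $X$, seen or unseen, the same bound holds for $\mathbb E\tilde L(\tilde\Psi_P)$.

**Comparison of the optima.** By (1), the matrices $\Psi-\Psi_P$ with $\operatorname{rank}P=s$ are exactly the matrices $\Psi_Z$ with $\operatorname{rank}Z=p-s$. The same is true for $\tilde\Psi$. As $\tilde\Psi_Z\preceq\kappa\Psi_Z$, we get $\widetilde{\mathrm{OPT}}_s\le\kappa^2\mathrm{OPT}_s$. Likewise $\|\tilde\Sigma_X\|_F\le\kappa\|\Sigma_X\|_F$. Hence
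$$\mathbb E\tilde L(\tilde\Psi_P)\le\kappa^2\Big(\mathrm{OPT}_s+3s\sqrt{\mathbb E\|\Sigma_X\|_F^4/N}\Big). \tag{12}$$

**Return to $\Psi$.** Let $Q=\tilde\Psi_P$, which is the orthogonal projector onto $\operatorname{range}P$. Let $\Pi$ be the projector in (1) for $V=\Psi^{1/2}$. Then $\Pi\Psi^{-1/2}Q=0$, so
$$\Pi\Psi^{1/2}J_X^\top=\Pi\Psi^{1/2}(I-Q)J_X^\top+\Pi\big(\Psi^{1/2}-\kappa^{-1/2}\Psi^{-1/2}\big)QJ_X^\top .$$
The operator norm of $\Psi^{1/2}$ is at most $1$, and that of $\Psi^{1/2}-\kappa^{-1/2}\Psi^{-1/2}$ is at most $1-\kappa^{-1/2}$. The triangle inequality for the Schatten 4-norm $Z\mapsto\|Z^\top Z\|_F^{1/2}$ gives
$$\|\Sigma_X-\Sigma_{P,X}\|_F^{1/2}\le\|\tilde\Sigma_X-\tilde\Sigma_{P,X}\|_F^{1/2}+(1-\kappa^{-1/2})\|\tilde\Sigma_X\|_F^{1/2}.$$
Taking $L^4$ norms over $X$ and $P$, and inserting (12) and $\|\tilde\Sigma_X\|_F\le\kappa\|\Sigma_X\|_F$, proves the corollary. ∎
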